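\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Conditioning Threshold for Student's $t$ Random Fourier Features on Separated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

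\begin{document}
\maketitle

\begin{abstract}
Random Fourier features replace a kernel method by a linear system whose stability is decided by the extreme singular values of an $m\times N$ random matrix. For $m$ separated data points and $N$ Student's $t$ weights, Yu and Schaeffer proved that the normalized Gram matrix is within $\eta$ of the identity, with probability $1-\delta$, once $N\geq 24\eta^{-2}m\log(2m/\delta)$. We determine the exact number of features that this conclusion requires. In the worst case over the data it is $(1+o(1))\,m\log(2m/\delta)/\cR(\eta)$ as $m\to\infty$, uniformly in the dimension, the accuracy, and the failure probability. The rate $\cR$ solves a variational problem on the Paley--Wiener space, and equispaced points on a line are a worst case. For small $\eta$, the optimal constant in place of $24$ is about $1.374$. For every $\eta$, the threshold is strictly below the one given by the matrix Chernoff inequality. The separation hypothesis is also relaxed to its asymptotically optimal dimension-free form. The proof combines a reduction of the operator norm to scalar tail bounds with a rearrangement inequality for separated sets.
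\end{abstract}

\section{Introduction}
Operator learning approximates maps between function spaces, such as the solution maps of partial differential equations, from examples. Kernel methods perform well on this task \cite{batlle}, but their cost grows quickly with the number $m$ of training samples. The random feature method \cite{rahimi} lowers the cost by fitting a combination of $N$ random basis functions, and it has been applied to operator learning in \cite{nelsen,liao,yu}. Its error analysis passes through the condition number of the random feature matrix $\bA\in\mathbb{C}^{m\times N}$. One therefore wants to know how large $N$ must be for $\frac1N\bA\bA^*$ to lie within $\eta$ of the identity with probability $1-\delta$.

For Gaussian data and weights, it was shown in \cite{chen} that order $m\log m$ features suffice. Deterministic separated data were treated in \cite{csw} for Gaussian weights and in \cite{liao} for Cauchy weights. The closest work is that of Yu and Schaeffer \cite[Theorem 3.1]{yu}, which covers the multivariate Student's $t$ family. When $\eta$ denotes the final accuracy (twice their parameter), their theorem assumes that the kernel is at most $\eta/(2m)$ at the separation distance, and their proof requires $N\geq 24\eta^{-2}m\log(2m/\delta)$.

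These results for separated data rest on the matrix Bernstein inequality. If the kernel matrix is exactly the identity, the matrix Chernoff inequality \cite{tropp} lowers the requirement to $N\geq m\log(2m/\delta)/h(\eta)$, where $h(x)=(1+x)\log(1+x)-x$. This cannot be improved for general random columns, as random coordinate vectors show. The more recent inequalities of \cite{bvh,tropp26} compare an independent sum with a Gaussian model. Their error terms include the norm of a summand times $\log m$, which for fixed $\eta$ and $N\asymp m\log m$ is as large as the quantity being estimated.

More is known for equispaced points, where $\bA$ is a random Vandermonde matrix \cite{tucci} and $\bA\bA^*$ is Toeplitz. For Toeplitz matrices with independent diagonals, Sen and Vir\'ag \cite{sen} identified the leading constant of the top eigenvalue through the $2\to4$ norm of the sine kernel; the underlying extremal problem goes back to \cite{grr}. Their argument uses a circulant embedding and the decay of the Dirichlet kernel, and neither is available for general data. We show that their constant nevertheless governs the worst case over all separated data as $\eta\to0$, and we find what replaces it at fixed $\eta$. The contributions are the following.
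\begin{itemize}
\item We prove that $(1+\eps)m\log(2m/\delta)/\cR(\eta)$ features suffice for all large $m$, in every dimension, under a weaker separation hypothesis than that of \cite{yu}. The rate satisfies $\cR(\eta)>h(\eta)$.
\item We prove that $(1-\eps)m\log(2m/\delta)/\cR(\eta)$ features do not suffice for equispaced points, however widely they are spaced. Thus the order, the leading constant, and the dependence on $\eta$ and $\delta$ are all optimal.
\item We establish two tools for the upper bound. One passes from scalar tail bounds to the operator norm without losing a constant factor. The other compares the moments of exponential sums over any separated set with those of band-limited functions of one variable.
\end{itemize}

Section \ref{sec:problem} formulates the problem. Section \ref{sec:cond} defines the rate and proves the main theorem from the two tools, and Section \ref{sec:concl} concludes. The tools are proved in Appendices A and B.

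\section{Problem Statement}\label{sec:problem}
We work in the setting of \cite[Section 3]{yu}. The Euclidean and operator norms are written $\|\cdot\|_2$, and the Frobenius norm is written $\|\cdot\|_F$.

\begin{problem}
Given $\eta$ and $\delta$, find the number of features $N$ needed to guarantee $\|\frac1N\bA\bA^*-\bI_m\|_2\leq\eta$ with probability at least $1-\delta$ for every sufficiently separated set of $m$ data points.
\end{problem}

\subsection{Random Feature Model}
A Student's $t$ weight with scale $\sigma>0$ and $\nu\in(0,\infty)$ degrees of freedom can be written as $\bo=\sigma\sqrt{\nu/\gamma}\,\mathbf{g}$, where $\mathbf{g}\sim\mathcal{N}(0,\bI_d)$ and $\gamma\sim\chi^2_\nu$ are independent. Its characteristic function at $\bx$ is $\phi(\sigma\sqrt\nu\|\bx\|_2)$, where
\[
\phi(r)=\E e^{-r^2/(2\gamma)}=\frac{r^{\nu/2}K_{\nu/2}(r)}{2^{\nu/2-1}\Gamma(\nu/2)}
\]
is the Mat\'ern function. It is positive and decreasing, and $\phi(r)\sim c_\nu r^{(\nu-1)/2}e^{-r}$ as $r\to\infty$. For data $\bx_1,\dots,\bx_m\in\mathbb{R}^d$, let
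\[
\bW=\big(e^{i\langle\bo,\bx_j\rangle}\big)_{j\in[m]},\qquad \bK=\E\bW\bW^*,\qquad \bB=\bK-\bI_m .
\]
The columns $\bW_1,\dots,\bW_N$ of $\bA$ are independent copies of $\bW$. In all proofs we rescale the data so that $\sigma\sqrt\nu=1$, and we write
\[
L=N/m,\qquad n=\log(2m/\delta).
\]

\section{Conditioning of Random Feature Matrix}\label{sec:cond}

\subsection{Background}
Let $\mathcal{P}$ be the unit sphere of the Paley--Wiener space, that is, the set of functions
\[
F(t)=\int_{-1/2}^{1/2}c(x)e^{2\pi ixt}\,dx,\qquad \|c\|_{L^2}=1 .
\]
Each $F\in\mathcal{P}$ satisfies $\|F\|_{L^2}=1$ and $|F|\leq1$. Define
\begin{gather*}
\Lambda_F(\theta)=\int_{\mathbb{R}}\big(e^{\theta|F|^2}-1-\theta|F|^2\big)\,dt=\sum_{s\geq2}\frac{\theta^s}{s!}\|F\|_{L^{2s}}^{2s},\\
\cR_F(\eta)=\sup_{\theta\geq0}\big(\theta\eta-\Lambda_F(\theta)\big),\qquad \cR(\eta)=\inf_{F\in\mathcal{P}}\cR_F(\eta).
\end{gather*}
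Let $c_*=\sup_{F\in\mathcal{P}}\|F\|_{L^4}^4$. By \cite[Theorem 1]{sen}, $\sqrt{c_*}=0.8288\ldots$, so $c_*\approx0.687$. Since $\frac{\theta^2}{2}\|F\|_{L^4}^4\leq\Lambda_F(\theta)\leq c_*(e^\theta-1-\theta)$, we have for $0<\eta\leq2$:
\begin{equation}\label{rate}
\frac{\eta^2}{4}\leq h(\eta)<c_*h(\eta/c_*)\leq\cR(\eta)\leq\frac{\eta^2}{2c_*}\leq\frac{3\eta^2}{4}.
\end{equation}
For $\lambda\geq1$, the bound $\Lambda_F(\lambda\theta)\geq\lambda^2\Lambda_F(\theta)$ gives $\cR_F(\eta)\leq\cR_F(\lambda\eta)\leq\lambda^2\cR_F(\eta)$. Hence $\cR$ is continuous. Moreover,
\begin{equation}\label{theta}
\max_{0\leq\theta\leq2\eta}\big(\theta\eta-\Lambda_F(\theta)\big)\geq\cR(\eta)\qquad\text{for every }F\in\mathcal{P}.
\end{equation}
Indeed, if the unconstrained maximizer exceeds $2\eta$, then $\Lambda_F(2\eta)\leq\eta\Lambda_F'(2\eta)\leq\eta^2$, and $\theta=2\eta$ gives a value of at least $\eta^2$.

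We use two standard inequalities. The matrix Bernstein inequality \cite{tropp} states that independent centered Hermitian $m\times m$ matrices with $\|Y_k\|_2\leq b$ and $\|\sum\E Y_k^2\|_2\leq v$ satisfy $\PP(\|\sum Y_k\|_2>x)\leq2m\exp(-x^2/(2v+2bx/3))$. In the scalar case, Bennett's inequality \cite{blm} bounds the same probability by $2\exp(-\frac{x}{2b}\log(1+bx/v))$.

\subsection{Main Result}
\begin{assumption}\label{ass}
The points $\{\bx_j\}_{j\in[m]}\subset\mathbb{R}^d$ have pairwise distances at least $\kappa>0$. The weights $\{\bo_k\}_{k\in[N]}$ are independent Student's $t$ vectors with parameters $\sigma$ and $\nu$, and $\bA_{j,k}=\exp(i\langle\bo_k,\bx_j\rangle)$.
\end{assumption}

\begin{theorem}[Sharp Concentration Threshold]\label{main}
For every $\nu>0$ and $\eps\in(0,\frac12)$ there are $m_0$ and $b>0$, depending only on $\nu$ and $\eps$, such that the following holds under Assumption \ref{ass} for all $m\geq m_0$, $d\geq1$, $\sigma>0$, $\eta\in(0,2]$, and $\delta\in(0,1)$.

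(a) Suppose that
\begin{align}
&N\geq(1+\eps)\frac{m}{\cR(\eta)}\log\Big(\frac{2m}{\delta}\Big),\label{cond1}\\
&\phi(\sigma\sqrt\nu\,\kappa)\leq(1-\eps)\frac{\eta}{m}\qquad\text{or}\qquad\|\bK-\bI_m\|_2\leq b\eta.\label{cond2}
\end{align}
Then, with probability at least $1-\delta$,
\begin{equation}\label{concl}
\Big\|\frac1N\bA\bA^*-\bI_m\Big\|_2\leq\eta.
\end{equation}

(b) Let $\bx_j=j\kappa\mathbf{e}_1$ with $\phi(\sigma\sqrt\nu\,\kappa)\leq\eta/m$. If $1\leq N\leq(1-\eps)\frac{m}{\cR(\eta)}\log(\frac{2m}{\delta})$, then \eqref{concl} fails with probability at least $\min\{2\delta,1-\eps\}$.
\end{theorem}

The hypotheses of \cite[Theorem 3.1]{yu} imply \eqref{cond1} and \eqref{cond2}, so part (a) contains that theorem for $m\geq m_0$. By \eqref{rate} and $h(x)\geq x^2/(2+2x/3)$, the optimal constant $\eta^2/\cR(\eta)$ that replaces $24$ lies between $2c_*\approx1.374$ and $2c_*+2\eta/3$.

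\begin{remark}
The first alternative in \eqref{cond2} is asymptotically optimal among conditions on $\kappa$ that do not involve $d$. A regular simplex with side $\kappa$ has $\|\bB\|_2=(m-1)\phi(\sigma\sqrt\nu\,\kappa)$. If this exceeds $\eta$, then by the law of large numbers \eqref{concl} fails with probability tending to one as $N\to\infty$.
\end{remark}

\begin{remark}
The second alternative holds when $\sigma\sqrt\nu\,\kappa\geq C_{\nu,\eps}(d+\log(2/\eta))$, which does not involve $m$. This follows from the usual packing argument for radial kernels (cf.\ \cite{nsw}). At most $(2k+3)^d\leq5^{kd}$ points lie at distance in $[k\kappa,(k+1)\kappa)$ from a given one, and $\phi(r)\leq e^{-r/2}$ for large $r$. Thus every row sum of $\bB$ is at most $\sum_{k\geq1}(5^de^{-\sigma\sqrt\nu\kappa/2})^k$.
\end{remark}

The proof of part (a) uses two propositions. The first says that the operator norm costs no more than a union bound over $m^{1+o(1)}$ fixed directions.

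\begin{proposition}[Reduction to Fixed Directions]\label{prop:red}
Let $\eps\in(0,1)$, let $m$ be large in terms of $\eps$, and suppose $\delta\in(0,1)$ and $L\geq\eps n$. Let $u_1,\dots,u_N\in\mathbb{C}^m$ be i.i.d.\ with $\|u_k\|_2\leq1$ and $\E u_ku_k^*\preceq\bI_m/m$. For $U\subset[N]$, put $H_U=\sum_{k\in U}(u_ku_k^*-\E u_ku_k^*)$. If $t\geq0$ satisfies
\[
\PP(|f^*H_Uf|>t)\leq e^{-(1+\eps)n}\qquad\text{for all unit vectors $f$ and all }U\subset[N],
\]
then $\PP(\|H_{[N]}\|_2>t+\eps\sqrt{Ln})\leq\delta$.
\end{proposition}

The second controls each fixed direction. For $c\in\mathbb{C}^m$ and integers $s\geq2$, define the seminorm
\[
[c]_s=\big(m^{1-s}\,\E|c^*\bW|^{2s}\big)^{1/(2s)}.
\]
Since $|c^*\bW|\leq\|c\|_1\leq\sqrt m\|c\|_2$, whenever $\|\bK\|_2\leq3$ we have:
\begin{equation}\label{triv}
[c]_s^{2s}\leq\|c\|_2^{2s-4}[c]_2^4,\qquad [c]_s^{2s}\leq3\|c\|_2^2\big(\|c\|_1^2/m\big)^{s-1}\leq3\|c\|_2^{2s}.
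\end{equation}

\begin{proposition}[Comparison with Band-Limited Functions]\label{prop:mom}
Fix $\nu$ and let $\sigma\sqrt\nu=1$. Consider a sequence of data sets of arbitrary dimensions, with $m\to\infty$ and minimum distances $\kappa$, and a sequence $\eta\in(0,2]$. Suppose that $\phi(\kappa)\leq\eta/m$ along the sequence, or that $\|\bB\|_2=o(\eta)$. Then, uniformly over unit vectors $c$:

(i) $[\bB'c]_2=o(\eta)$, uniformly over symmetric matrices $\bB'$ with $0\leq\bB'\leq\bB$ entrywise;

(ii) there is $F_c\in\mathcal{P}$, not depending on $s$, such that $[c]_s\leq\|F_c\|_{L^{2s}}+o(1)$ for each fixed $s\geq2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}(a)]
If no choice of $m_0$ and $b$ works, then there is a sequence of counterexamples to which Proposition \ref{prop:mom} applies and along which $\|\bB\|_2\leq(1-\eps)\eta$. We show that the conclusion holds far enough along any such sequence.

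Let $\bD_\pm=(\bI_m\mp\bB/\eta)^{-1/2}$, so that $\|\bD_\pm\|_2^2\leq1/\eps$. The inequality $\pm(\frac1N\bA\bA^*-\bI_m)\preceq\eta\bI_m$ is equivalent to $\pm\bD_\pm(\frac1N\bA\bA^*-\bK)\bD_\pm\preceq\eta\bI_m$. It is therefore enough to prove, for $\bD\in\{\bD_+,\bD_-\}$, that
\begin{equation}\label{goal}
\PP\Big(\Big\|\bD\Big(\frac1N\bA\bA^*-\bK\Big)\bD\Big\|_2>\eta\Big)\leq\frac\delta2 .
\end{equation}

Fix a unit vector $c$ and put $a_k=|c^*\bD\bW_k|^2/m$. The functions $((1\mp x)^{-1/2}-1)/x$ are bounded on $|x|\leq1-\eps$, so $\bD c=c+\eta^{-1}\bB c'$ with $\|c'\|_2\leq C_\eps$. By Proposition \ref{prop:mom} and \eqref{triv},
\[
m\,\E a_k^s=[\bD c]_s^{2s}\leq\|F_c\|_{L^{2s}}^{2s}+o(1)
\]
for each fixed $s\geq2$, while $m\,\E a_k^s\leq3\eps^{-s}$ for all $s\geq 2$. Summing the exponential series gives, uniformly in $c$ and $0\leq\theta\leq2\eta$,
\[
\log\E e^{\pm\theta(a_k-\E a_k)}\leq\E\big(e^{\theta a_k}-1-\theta a_k\big)\leq\frac{\Lambda_{F_c}(\theta)+o(\eta^2)}{m}.
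\]
Let $\zeta=\eps/100$ and take $\theta$ from \eqref{theta}. By Markov's inequality, \eqref{rate}, and \eqref{cond1}, for every $U\subset[N]$,
\begin{align*}
\PP\Big(\Big|\sum_{k\in U}(a_k-\E a_k)\Big|>(1-\zeta)\eta L\Big)&\leq2\exp\big(-L(\cR(\eta)-2\zeta\eta^2-o(\eta^2))\big)\\
&\leq2e^{-(1-9\zeta)(1+\eps)n}\leq e^{-(1+\eps/2)n'},
\end{align*}
where $n'=n+\log2$. For large $m$ we have $n'\leq L\cR(\eta)$, hence $L\geq n'/3$ and $\sqrt{Ln'}\leq\eta L$. Apply Proposition \ref{prop:red} to $u_k=\sqrt{\eps/(3m)}\,\bD\bW_k$ and $t=\frac\eps3(1-\zeta)\eta L$, with $\delta/2$ in place of $\delta$ and $\zeta\eps/3$ in place of $\eps$. It gives $\|H_{[N]}\|_2\leq\frac\eps3\eta L$ with probability at least $1-\delta/2$. Since $H_{[N]}=\frac\eps3L\,\bD(\frac1N\bA\bA^*-\bK)\bD$, this is \eqref{goal}.
\end{proof}

For part (b) we test the matrix against many translates of one band-limited bump, as suggested by the localization picture in \cite{sen}.

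\begin{proof}[Proof of Theorem \ref{main}(b)]
Again consider a sequence of counterexamples with $m\to\infty$. Since $\lambda_{\max}(\frac1N\bA\bA^*)\geq m/N$, we may assume $L\geq1/3$. Increasing $\eta$ only makes failure less likely. By continuity of $\cR$, we may thus assume that $L\cR(\eta)\leq(1-\eps)n$, with equality unless $\eta=2$. Pass to a subsequence with $\eta\to\eta_0\in[0,2]$.

For $F\in\mathcal{P}$ and $R>0$, define (with $0^0=1$)
\[
\psi(\lambda)=\sum_{s\geq2}\frac{\lambda^s\eta_0^{s-2}}{s!}\int_{-R}^R|F|^{2s},\qquad\psi^*(x)=\sup_{\lambda\geq0}(\lambda x-\psi(\lambda)).
\]
As $R\to\infty$, the value $\psi^*(1)$ tends to $\cR_F(\eta_0)/\eta_0^2$ if $\eta_0>0$, and to $1/(2\|F\|_{L^4}^4)$ if $\eta_0=0$. In both cases the infimum of this limit over $F$ is $\lim\cR(\eta)/\eta^2$, by continuity or by \eqref{rate}. Also, $\psi^*(x)\leq x^2\psi^*(1)$ for $x\geq1$. We can therefore fix $F$, then $\zeta\in(0,1)$, and then $R$, such that
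\begin{equation}\label{choice}
\psi^*(1+3\zeta)\leq\Big(1+\frac\eps4\Big)\lim\frac{\cR(\eta)}{\eta^2},\qquad\int_{|t|>R}|F|^2<\frac{\zeta^2}{20}.
\end{equation}

Let $\xi_k=m\kappa\langle\bo_k,\mathbf{e}_1\rangle/(2\pi)$, viewed in $\mathbb{R}/m\mathbb{Z}$, so that $\bA_{j,k}=e^{2\pi ij\xi_k/m}$. The Fourier coefficients of its law are $\phi(|j|\kappa)$, and $\sum_{j\geq1}\phi(j\kappa)=O(\eta/m)$. Hence its density is $(1+o(\eta))/m$ uniformly.

Let $(c_j)_{j\in[m]}$ be the unit vector proportional to the integrals of the profile $c$ of $F$ over $m$ equal subintervals of $[-\frac12,\frac12]$, and put $G(t)=\frac1m|\sum_jc_je^{2\pi ijt/m}|^2$. Then $0\leq G\leq1$, the integral of $G$ over a period is $1$, and $G\to|F|^2$ locally uniformly. For every shift $a$, testing against a modulated copy of $(\bar c_j)$ gives
\[
\lambda_{\max}\Big(\frac1N\bA\bA^*\Big)\geq\frac1L\sum_{k=1}^NG(\xi_k-a)=1+o(\eta)+\frac{X_a+X_a'}{L}.
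\]
Here $X_a$ and $X_a'$ are the centered sums formed from $G\mathbf{1}_{[-R,R]}$ and from the rest of $G$, respectively. Choose $M=\lfloor m/(3R)\rfloor$ shifts whose arcs $[a-R,a+R]$ are disjoint. It suffices to find one with $X_a\geq(1+2\zeta)\eta L$ and $X_a'\geq-\zeta\eta L$.

Before centering, the terms of $X_a'$ lie in $[0,1]$ and have total mean at most $\zeta^2L/10$. If $\eta=2$, then $X_a'\geq-\zeta\eta L$ always. Otherwise $\eta^2L\geq2n/3$, and the bound $e^{-x}\leq1-x+x^2/2$ for $x\geq0$ gives $\PP(X_a'<-\zeta\eta L)\leq e^{-5\eta^2L}\leq e^{-3n}$. So the condition on $X_a'$ holds for all $M$ shifts outside an event of probability $e^{-2n}$.

For $s\geq2$, the $s$-th moment of a summand of $X_a$, multiplied by $m$, tends to $\int_{-R}^R|F|^{2s}$ and is bounded uniformly in $s$. Thus $(L\eta^2)^{-1}\log\E e^{\lambda\eta X_a}\to\psi(\lambda)$ locally uniformly in complex $\lambda$, and the derivatives converge as well. Fix $\lambda>0$ with $\psi'(\lambda)=1+3\zeta$, and tilt the law by $e^{\lambda\eta X_a}$. Under the tilted law, $X_a$ is a sum of independent bounded terms, with mean $(1+3\zeta+o(1))\eta L$, variance of order $L$, and fourth central moment $O(L^2)$. By the H\"older and Chebyshev inequalities, it lies between its mean and its mean plus $C\sqrt L$ with probability at least a constant $c_0>0$. Undoing the tilt and using \eqref{choice} and $L\eta^2\leq4n$, we obtain:
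\[
\PP\big(X_a\geq(1+2\zeta)\eta L\big)\geq c_0\exp\Big(-L\eta^2\big(\psi^*(1+3\zeta)+o(1)\big)-C\lambda\eta\sqrt L\Big)\geq e^{-(1-\eps/2)n}.
\]

For each $k$, the uncentered contributions of $\xi_k$ to the $M$ sums form a nonnegative vector with at most one nonzero entry. Such a vector is negatively associated, because two increasing functions of disjoint sets of coordinates that vanish at the origin have product zero. Negative association is preserved by independent unions and by increasing functions of disjoint blocks \cite{joag}. Hence the probability that no shift has $X_a\geq(1+2\zeta)\eta L$ is at most the product of the individual probabilities. It follows that \eqref{concl} fails with probability at least
\[
1-\exp\big(-Me^{-(1-\eps/2)n}\big)-e^{-2n}.
\]
Since $Me^{-(1-\eps/2)n}/\delta\to\infty$ and $e^{-2n}=o(\delta)$, this is eventually at least $\min\{2\delta,1-\eps\}$, a contradiction.
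\end{proof}

\section{Conclusion}\label{sec:concl}
We found the asymptotically exact number of Student's $t$ random Fourier features needed for a well-conditioned system on separated data. The threshold is $m\log(2m/\delta)/\cR(\eta)$ in every dimension, and equispaced points attain it. It lies strictly below the matrix Chernoff threshold because the squared modulus of a band-limited function cannot be an indicator function. The theorem concerns large $m$, and our proof does not give a practical value of $m_0$, so for small training sets the explicit bound of \cite{yu} remains the one to use. Determining the second-order term of the threshold is a natural next question.

\section*{Appendix A: Reduction to Fixed Directions}
We prove Proposition \ref{prop:red}. The argument borrows Maurey's empirical method \cite{pisier}, the column sampling estimate of \cite{dkm}, and the idea of conditioning on a few coordinates from mean-field approximation \cite{bh}. It lets the random matrix act on functions of the sample, a viewpoint related to the Fock space methods of \cite{fock}.

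Let $\mu$ be $m$ times the law of $u_1$, so that $\int zz^*d\mu\preceq\bI_m$, and write $w_f(z)=|f^*z|^2$.

\begin{lemma}\label{lem:net}
For each $\tau\in(0,1)$ there is $C_\tau$ such that, for $m\geq C_\tau$, some set $\mathcal{F}$ of at most $m(\log m)^{C_\tau}$ unit vectors has the following property. For every unit vector $f$, the function $w_f$ is within $\tau$, in $L^2(\mu)$, of the convex hull of $\{0\}\cup\{w_v:v\in\mathcal{F}\}$.
\end{lemma}

\begin{proof}
It suffices to obtain accuracy $O(\tau)$. Let $\rho=\lceil\log^2m\rceil$, draw independent copies $z_1,\dots,z_{\rho m}$ of $u_1$, and set $\mu'=\rho^{-1}\sum_i\delta_{z_i}$. Note that $(z\otimes\bar z)(z\otimes\bar z)^*\preceq zz^*\otimes\bI_m$. By the matrix Bernstein inequality, we can fix the $z_i$ so that the second moment matrices of $z$ and of $z\otimes\bar z$ under $\mu'$ are within $o(1)$ of those under $\mu$. Then $\int zz^*d\mu'\preceq2\bI_m$. The difference between $w_f$ and an element of the convex hull has the form $z^*Xz$ with $\|X\|_F\leq2$, so its squared $L^2$ norms under $\mu$ and $\mu'$ differ by $o(1)$. We may therefore work with $\mu'$.

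Join $i$ and $j$ by an edge if $|z_i^*z_j|^2+\int w_{z_i}w_{z_j}d\mu'>\tau^6$. The left side sums over $j$ to at most $6\rho$, so all degrees are at most $6\rho\tau^{-6}$. Put $q=\lceil2\tau^{-4}\rceil$. There are at most $\rho m(1+6\rho\tau^{-6})^{2q}$ connected sets of at most $q$ vertices. For each, take a $\tau$-net of size at most $(3/\tau)^{2q}$ in the unit sphere of the span of its vectors. Let $\mathcal{F}$ be the union of these nets.

Let $g$ be real with $\|g\|_{L^2(\mu')}\leq1$, and put $G=\int g(z)zz^*d\mu'$, so that $\|G\|_2\leq\sqrt2$. By the separating hyperplane theorem, it is enough to show that
\[
\lambda:=\lambda_{\max}(G)\leq\beta+O(\tau),\qquad\text{where }\beta=\max\Big\{0,\max_{v\in\mathcal{F}}v^*Gv\Big\}.
\]
Assume $\lambda>\tau$ and let $f$ be a unit top eigenvector. Then $f=\lambda^{-1}\int g(z)(z^*f)z\,d\mu'$ is a combination of the $z_i$ whose coefficients have $\ell^1$ norm at most $\sqrt2/\tau$. Averaging $q$ terms, sampled in proportion to the moduli of the coefficients, produces $f'=\sum_{i\in J}c_iz_i$ with $|J|\leq q$, $\sum|c_i|\leq\sqrt2/\tau$, and $\|f-f'\|_2\leq\tau$.

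Split $f'=\sum_af_a$ according to the connected components of $J$. Indices in different components satisfy $|z_i^*z_j|\leq\tau^3$ and, by the Cauchy--Schwarz inequality, $|z_i^*Gz_j|\leq\tau^3$. Therefore $\sum_a\|f_a\|_2^2\leq1+O(\tau)$, and
\[
\lambda\leq\sum_af_a^*Gf_a+O(\tau)\leq(\beta+O(\tau))\sum_a\|f_a\|_2^2+O(\tau)\leq\beta+O(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Constants $C$ and $c$ depend only on $\eps$. Terms $o(1)$ refer to $m\to\infty$ and are uniform in everything except $\eps$ and the small constants $\zeta,\tau$ chosen below. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Put $\Delta=\sqrt{Ln}$, so that $n\leq C\Delta$.

The matrix Bernstein inequality gives $\PP(\|H_U\|_2>y\Delta)\leq2me^{-cyn}$ for $y\geq1$. Hence, for some $C_0=C_0(\eps)$,
\begin{equation}\label{bern}
\PP(\|H_U\|_2>C_0\Delta)\leq e^{-2n},\qquad\E(\|H_U\|_2-C_0\Delta)_+\leq e^{-2n}\Delta.
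\end{equation}
We may thus assume $t\leq C_0\Delta$. Suppose the conclusion fails. After changing the sign of all $H_U$ if necessary, $H=H_{[N]}$ satisfies $\PP(\lambda_{\max}(H)>t+\eps\Delta)\geq\delta/2=me^{-n}$.

\emph{Step 1: A test function.} Let
\[
\beta=\frac3\eps\sqrt{\frac nL}\leq C,\qquad E=e^{\beta(H-(t+\eps\Delta)\bI_m)},\qquad\Psi=\frac{E}{\max\{1,\|E\|_F\}},\qquad p=\E\|\Psi\|_F^2 .
\]
Then $\|\Psi\|_F\leq1$ and $p\geq me^{-n}$. For every real $\lambda$, we have $(t+\eps\Delta/2-\lambda)_+\,e^{2\beta(\lambda-t-\eps\Delta)}\leq e^{-3n}/\beta$. Summing over the eigenvalues of $H$ gives
\begin{equation}\label{low}
\E\langle\Psi,H\Psi\rangle\geq\big(t+\eps\Delta/2-o(\Delta)\big)p.
\end{equation}

Let $\E_k$ denote expectation in $u_k$, and let $\partial_k=1-\E_k$. We claim that
\begin{equation}\label{energy}
\sum_{k=1}^N\E\|\partial_k\Psi\|_F^2\leq Cnp.
\end{equation}
Define $E_k=e^{M}$ and $\Psi^{(k)}$ as above, but with the term $\pm u_ku_k^*$ deleted from $H$. The $j$-th term of the Dyson series for $E-E_k$ is $(\pm\beta)^j$ times the integral of
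\[
e^{s_0M}u_ku_k^*e^{s_1M}\cdots u_ku_k^*e^{s_jM}
\]
over the simplex $\sum s_i=1$, which has volume $1/j!$. The integrand has rank one. By H\"older's inequality for the spectral measure of $u_k$, its norm is at most $\prod_i\|e^{s_iM}u_k\|_2\leq\|e^Mu_k\|_2$. Thus $\|E-E_k\|_F\leq(e^\beta-1)\|E_ku_k\|_2$, and
\[
\|\Psi-\Psi^{(k)}\|_F\leq\frac{2\|E-E_k\|_F}{\max\{1,\|E_k\|_F\}}\leq C\beta\|\Psi^{(k)}u_k\|_2 .
\]
The matrix $\Psi^{(k)}$ is independent of $u_k$, and $\|\Psi^{(k)}\|_F\leq e^\beta\|\Psi\|_F$ by Weyl's inequality. Therefore $\E\|\partial_k\Psi\|_F^2\leq\E\|\Psi-\Psi^{(k)}\|_F^2\leq C\beta^2p/m$, which proves \eqref{energy}.

\emph{Step 2: Conditioning on a few samples.} Let $\Psi=\sum_{S\subset[N]}\Psi_S$ be the orthogonal Hoeffding decomposition, with $\Psi_S=\prod_{k\in S}\partial_k\prod_{k\notin S}\E_k\Psi$. The left side of \eqref{energy} equals $\sum_S|S|\,\E\|\Psi_S\|_F^2$.

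Fix a small $\zeta>0$, and put $\alpha=\zeta^{-4}/n=o(1)$ and $s=\lceil\zeta^{-5}\rceil$. Independently of the sample, let $T\subset[N]$ contain each index independently with probability $\alpha$, and let $U=[N]\setminus T$. For $J\subset T$, write $u_J=(u_k)_{k\in J}$ and
\[
\Xi=\Xi_{T,J}=\sum_{S:\,S\cap T=J}\Psi_S=\prod_{k\in J}\partial_k\prod_{k\in T\setminus J}\E_k\Psi .
\]
This is a function of $u_J$ and $u_U$, and $\|\Xi\|_F\leq2^{|J|}$. Let $\M[\,\cdot\,]=\E\sum_{J\subset T}[\,\cdot\,]$, where the expectation includes $T$, and let $\M'$ be the same sum restricted to $|J|\leq s$. If a matrix $M$ depends only on $T$ and $u_U$, then orthogonality in $u_T$ gives
\begin{equation}\label{orth}
\M\langle\Xi,M\Xi\rangle=\E\langle\Psi,M\Psi\rangle .
\end{equation}
Orthogonality and \eqref{energy} also give
\begin{equation}\label{basic}
\M\|\Xi\|_F^2=p,\qquad\M\sum_{k\in U}\|\partial_k\Xi\|_F^2\leq Cnp,\qquad\M\big[|J|\,\|\Xi\|_F^2\big]\leq C\zeta^{-4}p.
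\end{equation}
By the last bound, the terms with $|J|>s$ have total weight at most $C\zeta p$. Combining this with \eqref{bern} and \eqref{orth}, we get:
\begin{equation}\label{step2}
(1-\alpha)\E\langle\Psi,H\Psi\rangle=\M\langle\Xi,H_U\Xi\rangle\leq\M'\langle\Xi,H_U\Xi\rangle+(C\zeta+o(1))\Delta p.
\end{equation}

\emph{Step 3: Compression to bounded dimension.} Let $P=P_J$ be the orthogonal projection onto the span of $u_J$, and let $Q=Q_J=\bI_m-P$. Write $G_S=\sum_{k\in S}u_ku_k^*$. Since $Q_{S\cap T}G_{S\cap T}=0$,
\[
\E_T\|Q_{S\cap T}G_SQ_{S\cap T}\|_2\leq\E_T\|G_S-\alpha^{-1}G_{S\cap T}\|_F\leq\sqrt{|S|/\alpha}.
\]
Let $R=R_J$ be a matrix of norm at most one that depends only on $(J,u_J)$. Given $T$, $u_J$, and $u_k$, the components $\Psi_S$ of $\partial_k\Xi$ are orthogonal in the remaining variables. Hence
\begin{equation}\label{nys}
\begin{split}
\M\sum_{k\in U}\|u_k^*QR\,\partial_k\Xi\|_2^2&=\sum_S\E\sum_{k\in S\setminus T}\|u_k^*Q_{S\cap T}R_{S\cap T}\Psi_S\|_2^2\\
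&\leq\sum_S\sqrt{|S|/\alpha}\;\E\|\Psi_S\|_F^2\leq C\zeta^2np,
\end{split}
\end{equation}
where the last step uses the Cauchy--Schwarz inequality and \eqref{energy}.

For $|J|\leq s$, the matrix $\int\|Pz\|_2^2\,zz^*d\mu$ has trace at most $s$. Let $P'$ project onto the span of $u_J$ and of the eigenvectors of this matrix with eigenvalue above $\zeta^2$, and let $Q'=\bI_m-P'$. Then $P'$ has rank at most $s+s\zeta^{-2}$. Because $\E_k\Xi$ does not depend on $u_k$,
\begin{equation}\label{mean}
\M'\sum_{k\in U}\|u_k^*R\,\E_k\Xi\|_2^2\leq Lp,\qquad\M'\sum_{k\in U}\|Pu_k\|_2^2\,\|u_k^*Q'\E_k\Xi\|_2^2\leq\zeta^2Lp.
\end{equation}
Now $H_U-P'H_UP'=\pm\sum_{k\in U}(Y_k-\E_kY_k)$, where
\begin{equation}\label{three}
Y_k=u_ku_k^*-P'u_ku_k^*P'=Qu_ku_k^*-P'Qu_ku_k^*P'+Pu_ku_k^*Q'.
\end{equation}
Writing $\Xi=\E_k\Xi+\partial_k\Xi$ gives
\[
\E_k\langle\Xi,(Y_k-\E_kY_k)\Xi\rangle=2\operatorname{Re}\E_k\langle\partial_k\Xi,Y_k\E_k\Xi\rangle+\E_k\langle\partial_k\Xi,Y_k\partial_k\Xi\rangle-\E_k\langle\partial_k\Xi,(\E_kY_k)\partial_k\Xi\rangle .
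\]
We apply $\M'\sum_{k\in U}$ and bound the three terms by the Cauchy--Schwarz inequality.
\begin{itemize}
\item In the first term, the first two pieces of \eqref{three} are handled by \eqref{nys} and the first bound in \eqref{mean}. The third piece is handled by \eqref{basic} and the second bound in \eqref{mean}. The total is at most $C\zeta\Delta p$.
\item In the second term, each piece has one factor of the form in \eqref{nys}, since $Q'=QQ'$, and another that is at most $\|\partial_k\Xi\|_F$. The total is at most $C\zeta np$.
\item The third term contributes at most $Cnp/m$, since $\|\E_kY_k\|_2\leq1/m$.
\end{itemize}
Consequently,
\begin{equation}\label{step3}
\M'\langle\Xi,H_U\Xi\rangle\leq\M'\big[\|\Xi\|_F^2\,\|P'H_UP'\|_2\big]+(C\zeta+o(1))\Delta p.
\end{equation}

\emph{Step 4: Passing to fixed directions.} From a fixed finite $\zeta$-net of the unit sphere of $\mathbb{C}^m$, select $f_1,\dots,f_q$, measurably in $(J,u_J)$, that approximate every unit vector in the range of $P'$ within $2\zeta$. The number $q$ depends only on $\zeta$. Let $\tau$ be small in terms of $\eps$ and $\zeta$. By Lemma \ref{lem:net}, each $w_{f_i}$ is an element of the convex hull plus a remainder $r_i$ with $|r_i|\leq1$ and $\|r_i\|_{L^2(\mu)}\leq\tau$. Put
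\[
Z_U=\max_{v\in\mathcal{F}}|v^*H_Uv|,\qquad X(r)=\sum_{k\in U}\big(r(u_k)-\E_kr(u_k)\big).
\]
Then
\begin{equation}\label{split}
\|P'H_UP'\|_2\leq Z_U+\sum_{i=1}^q|X(r_i)|+4\zeta\|H_U\|_2 .
\end{equation}
By hypothesis, $\PP(Z_U>t)\leq m(\log m)^{C_\tau}e^{-(1+\eps)n}=o(p)$. Since $Z_U\leq\|H_U\|_2$ and $\|\Psi\|_F\leq 1$, equations \eqref{bern} and \eqref{orth} yield
\begin{equation}\label{mainpart}
\M'\big[\|\Xi\|_F^2\,(Z_U+4\zeta\|H_U\|_2)\big]\leq tp+(C\zeta+o(1))\Delta p.
\end{equation}
It remains to show, for $r=r_i$ and $X=X(r)$, that
\begin{equation}\label{rem}
\M'\big[\|\Xi\|_F^2\,|X|\big]\leq(\zeta/q+o(1))\Delta p.
\end{equation}

Suppose first that $L\leq n/\tau^2$, so that $N\leq e^{2n}$ for large $m$. Put $\ell=\sqrt{L/n}\geq\sqrt\eps$. Given $T$ and $u_J$, Bennett's inequality gives
\[
\PP\Big(|X|>\frac{\zeta\Delta}{q}\Big)\leq2\exp\Big(-\frac{\zeta n\ell}{4q}\log\Big(1+\frac{2\zeta}{q\ell\tau^2}\Big)\Big)\leq2e^{-(2s+5)n}
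\]
for small $\tau$, because $\ell\log(1+a/\ell)$ increases with $\ell$. There are at most $(N+1)^s$ sets $J$, and $\|\Xi\|_F^2|X|\leq4^s\cdot2N$. These events therefore contribute $O(e^{-3n})=o(\Delta p)$ in total, and \eqref{rem} follows.

Suppose next that $L>n/\tau^2$. A superscript $k$ will indicate that $u_k$ is replaced by an independent copy $u_k'$. Let $d_k=r(u_k)-r(u_k')$. From $r(u_k)^2\|\Xi\|_F^2\leq2r(u_k)^2\|\E_k\Xi\|_F^2+2\|\partial_k\Xi\|_F^2$ and \eqref{basic}, we obtain:
\[
V:=\M'\sum_{k\in U}d_k^2\|\Xi\|_F^2\leq6\tau^2Lp+Cnp\leq C\tau^2Lp.
\]
Let $\chi(x)$ be $x/(\tau\Delta)$ clipped to $[-1,1]$, so that $|x|\leq\tau\Delta+x\chi(x)$, and let $\Phi=\chi(X)\|\Xi\|_F^2$. Then
\[
|\Phi-\Phi^k|\leq\frac{|d_k|}{\tau\Delta}\|\Xi\|_F^2+\big(\|\Xi\|_F+\|\Xi^k\|_F\big)\|\Xi-\Xi^k\|_F .
\]
By exchangeability, the Cauchy--Schwarz inequality, and \eqref{basic},
\[
\M'[X\Phi]=\frac12\M'\sum_{k\in U}d_k(\Phi-\Phi^k)\leq\frac{V}{2\tau\Delta}+\sqrt{CVnp}\leq C\tau\Delta p.
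\]
This gives \eqref{rem} for small $\tau$.

Combining \eqref{low}, \eqref{step2}, and \eqref{step3}--\eqref{rem} and dividing by $p$, we find
\[
(1-\alpha)\big(t+\eps\Delta/2-o(\Delta)\big)\leq t+(C\zeta+o(1))\Delta .
\]
Since $\alpha=o(1)$ and $t\leq C_0\Delta$, this is false when $C\zeta<\eps/4$ and $m$ is large.
\end{proof}

\section*{Appendix B: Comparison with Band-Limited Functions}
We prove Proposition \ref{prop:mom}. For integer frequencies and the uniform measure on the circle, part (ii) is an asymptotic form of the rearrangement inequalities of Hardy, Littlewood, and Gabriel \cite[Chapter X]{hlp}. Inequalities of that kind can be proved by Sperner theory, as in \cite{mww}. Here the additive relations hold only approximately and the dimension is unbounded, so we need a stable version of the Sperner argument.

Under either hypothesis of the proposition, $\kappa\to\infty$ and eventually $\|\bK\|_2\leq3$. For $r\geq2$, let
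\[
V(a_1,\dots,a_r)=\big(\mathbf{1}_{[-a_1/2,a_1/2]}*\cdots*\mathbf{1}_{[-a_r/2,a_r/2]}\big)(0).
\]
The function $V$ is homogeneous of degree $r-1$ and Lipschitz on bounded sets. The convolution is even and unimodal, so $V$ is also its maximum value.

\begin{lemma}\label{lem:count}
Fix $r\geq2$ and let $m,\kappa\to\infty$. If $Y_1,\dots,Y_r\subset\mathbb{R}^d$ are $\kappa$-separated sets of at most $m$ points, then, uniformly in $d$ and in the sets,
\[
\#\big\{y\in Y_1\times\dots\times Y_r:\ \|y_1+\dots+y_r\|_2\leq\kappa^{1/3}\big\}\leq V(|Y_1|,\dots,|Y_r|)+o(m^{r-1}).
\]
\end{lemma}

\begin{proof}
Two distinct tuples in this set differ in at least two coordinates, since $2\kappa^{1/3}<\kappa$. In particular, there are at most $m^{r-1}$ of them.

Let $g\sim\mathcal{N}(0,\bI_d)$. Each tuple satisfies $|\langle g,\sum y_i\rangle|>\kappa^{2/3}$ with probability at most $\kappa^{-2/3}$. Two distinct points of $Y_i$ have projections on $g$ within $2\kappa^{2/3}$ of each other with probability at most $2\kappa^{-1/3}$. By Markov's inequality, we can fix $g$ and $\xi=o(1)$, with $\xi\geq1/m$, such that:
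\begin{itemize}
\item all but $o(m^{r-1})$ of the tuples satisfy $|\langle g,\sum y_i\rangle|\leq\kappa^{2/3}$;
\item the projections of each $Y_i$ are distinct, and at most $\xi m$ of them lie in any interval of length $2\kappa^{2/3}$.
\end{itemize}
Discard the exceptional tuples and identify $Y_i$ with $[a_i]$, where $a_i=|Y_i|$, in the order of the projections. This gives a set $Z\subset\prod[a_i]$. If $y\leq y'$ coordinatewise and both lie in $Z$, then the numbers $\langle g,y_i'-y_i\rangle$ are nonnegative with sum at most $2\kappa^{2/3}$. So comparable points of $Z$ differ by at most $\xi m$ in each coordinate.

Let $\ell=\lceil\xi^{1/(r+1)}m\rceil$, and partition the box $\prod[a_i+\ell]$ into symmetric chains as in \cite{btk}. That construction is inductive: the product of a chain $z_0<\dots<z_p$ with $\{0,\dots,q\}$ is split into the chains
\[
(z_0,i),\dots,(z_{p-i},i),(z_{p-i},i+1),\dots,(z_{p-i},q),\qquad0\leq i\leq\min\{p,q\}.
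\]
Each resulting chain is a lattice path with at most $r$ straight segments, and it meets the middle layer exactly once. A point of that layer is determined by its first $r-1$ coordinates, whose sum lies in a fixed set of $a_r+\ell$ consecutive integers. Attaching a unit cube to each such point shows that the number of chains is at most
\[
V(a_1+\ell,\dots,a_{r-1}+\ell,a_r+\ell+r)=V(a_1,\dots,a_r)+o(m^{r-1}).
\]

Call a point of the box bad if it lies within $r\xi m$ steps of a corner of its chain. There are $O(\xi m^r)$ bad points. Translate $Z$ by a uniformly random element of $[\ell]^r$. Each point of $Z$ lands on a bad point with probability $O(\xi m^r/\ell^r)=o(1)$, so some translate contains only $o(m^{r-1})$ bad points. Two points of this translate on the same chain are at most $r\xi m$ steps apart and differ in at least two coordinates. A corner therefore lies between them, and both are bad. Hence each chain contains at most one point of the translate that is not bad, which proves the lemma.
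\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}(i)]
If $\|\bB\|_2=o(\eta)$, the claim follows from \eqref{triv} and $\|\bB'\|_2\leq\|\bB\|_2$. Assume then that $\phi(\kappa)\leq\eta/m$.

Let $b_j$ be the columns of $\bB'$. Since $|c^*\bB'\bW|^2\leq\sum_j|b_j^*\bW|^2$, we have $[\bB'c]_2^4\leq m^2\max_j[b_j]_2^4$. It suffices to show that $[b_j]_2^4=o(\eta^4/m^2)$. The entries of $b_j$ that belong to points farther than $2\kappa$ from $\bx_j$ are at most $\phi(2\kappa)=o(\eta/m)$, and \eqref{triv} handles this part of $b_j$. The other entries are at most $\eta/m$. It is thus enough to prove that
\begin{equation}\label{ball}
\sum_{y\in Y^4}\phi(\|y_1+y_2-y_3-y_4\|_2)=o(m^3)
\end{equation}
for every $\kappa$-separated set $Y$ of at most $m$ points in the ball of radius $2\kappa$ about the origin.

Fix an integer $q$. Let $y^\perp$ be the component of $y$ orthogonal to the top $q$ eigenvectors of $\sum_{y\in Y}yy^\top$, with $y^\perp=0$ if $d\leq q$. This matrix has trace at most $4\kappa^2m$, so
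\[
\sum_{y,y'\in Y}\langle y^\perp,y'^\perp\rangle^2\leq(4\kappa^2m)^2/q.
\]
Only $O_q(1)$ points have $\|y^\perp\|_2<0.6\kappa$. To see this, cut the ball of radius $2\kappa$ in the top eigenspace into $O_q(1)$ cells of diameter $0.1\kappa$. If $k$ such points project to one cell, then
\[
0.99\kappa^2\binom k2\leq\sum_{i<j}\|y_i^\perp-y_j^\perp\|_2^2\leq0.36\kappa^2k^2,
\]
which forces $k\leq3$.

Call a pair exceptional if it contains such a point or if $|\langle y^\perp,y'^\perp\rangle|>\kappa^2/100$. There are $O(m^2/q)+O_q(m)$ exceptional pairs. When two positions in \eqref{ball} are fixed, the sum over the other two is at most $\E|\sum_{y\in Y}e^{i\langle\bo,y\rangle}|^2\leq3m$. So the quadruples containing an exceptional pair contribute $O(m^3/q)+O_q(m^2)$. Every other quadruple satisfies
\[
\|y_1+y_2-y_3-y_4\|_2^2\geq(4\cdot0.36-0.12)\kappa^2>(1.1\kappa)^2,
\]
and together these contribute at most $m^4\phi(1.1\kappa)=o(m^3)$. Letting $m\to\infty$ and then $q\to\infty$ proves \eqref{ball}.
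\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}(ii)]
Let $Y(\lambda)=\{\bx_j:\sqrt m|c_j|>\lambda\}$ and $a(\lambda)=|Y(\lambda)|/m$. The function
\[
c^\star=\int_0^\infty\mathbf{1}_{[-a(\lambda)/2,\,a(\lambda)/2]}\,d\lambda
\]
is even, is supported in $[-\frac12,\frac12]$, and has $L^2$ norm one. Let $F_c\in\mathcal{P}$ be its Fourier transform. With $r=2s$,
\begin{equation}\label{layer}
\|F_c\|_{L^{r}}^{r}=(c^\star)^{*r}(0)=\int_{[0,\infty)^r}V\big(a(\lambda_1),\dots,a(\lambda_r)\big)\,d\lambda .
\end{equation}
Fix large constants $\gamma_0$ and $M$, and recall that $\bo=\mathbf{g}/\sqrt\gamma$. We split $c^*\bW$ into three parts and use the triangle inequality in $L^{2s}$.

First, consider $c^*\bW\,\mathbf{1}_{\{\gamma>\gamma_0\}}$, and let $q=\PP(\gamma>\gamma_0)$. We have $\E[\bW\bW^*\mathbf{1}_{\{\gamma>\gamma_0\}}]=q\bI_m+\bB'$ with $0\leq\bB'\leq\bB$ entrywise. Write $c=c^{\circ}+\bB'c'$, where $c^{\circ}$ is the projection of $c$ on the eigenspaces of $\bB'$ with eigenvalue at most $q$, and $\|c'\|_2\leq1/q$. Then $m^{1-s}\E[|(c^{\circ})^*\bW|^{2s}\mathbf{1}_{\{\gamma>\gamma_0\}}]\leq2q$, while $[\bB'c']_s=o(1)$ by part (i) and \eqref{triv}. This part contributes at most $(2q)^{1/(2s)}+o(1)$ to $[c]_s$.

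Second, on the event $\gamma\leq\gamma_0$, consider the coordinates with $|c_j|>M/\sqrt m$. They have $\ell^1$ norm at most $\sqrt m/M$, so by \eqref{triv} they contribute at most $(3/M^2)^{1/(2s)}$.

Third, let $\tilde c$ consist of the remaining coordinates, and put $\psi(\rho)=e^{-\rho^2/(2\gamma_0)}$. Expand the power, average over $\mathbf{g}$, and use $\sqrt m|\tilde c_j|\leq\int_0^M\mathbf{1}_{\{\bx_j\in Y(\lambda)\}}d\lambda$ to get:
\begin{equation}\label{expand}
m^{1-s}\,\E\big[|\tilde c^*\bW|^{2s}\mathbf{1}_{\{\gamma\leq\gamma_0\}}\big]\leq m^{1-r}\int_{[0,M]^r}\ \sum_{y\in Y_1\times\dots\times Y_r}\psi(\|y_1+\dots+y_r\|_2)\,d\lambda ,
\end{equation}
where $Y_i=Y(\lambda_i)$ for $i\leq s$ and $Y_i=-Y(\lambda_i)$ for $i>s$.

The functions $e^{i\langle\bo,\bx_j\rangle}$ have Gram matrix $\bK$. Testing them against the unit vector $e^{i\langle\bo,y\rangle}$ gives $\sum_j\phi(\|y-\bx_j\|_2)^2\leq\|\bK\|_2\leq3$ for every $y\in\mathbb{R}^d$. Since $\psi(\rho)=o(\phi(\rho)^2)$ as $\rho\to\infty$, the tuples with $\|\sum y_i\|_2>\kappa^{1/3}$ contribute $o(m^{r-1})$ to the sum in \eqref{expand}. The remaining tuples are counted by Lemma \ref{lem:count}. By the homogeneity of $V$ and \eqref{layer}, the right side of \eqref{expand} is at most $\|F_c\|_{L^{2s}}^{2s}+o(1)$.

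Adding the three parts gives, uniformly in $c$,
\[
[c]_s\leq\|F_c\|_{L^{2s}}+(2q)^{1/(2s)}+(3/M^2)^{1/(2s)}+o(1).
\]
The claim follows since $\gamma_0$ and $M$ can be taken arbitrarily large.
\end{proof}

\end{document}
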